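\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Sharp concentration rates for generalized Bayesian learning\\ with heavy tails and no universal entropy bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case rate of the untempered generalized posterior for losses with polynomial tails, under a multi-scale Bernstein's condition and a bound on covering numbers for the sampling distribution alone. For tail index $r>1$, Bernstein order $\alpha$ and logarithmic entropy, the excess risk is of order $(\log n/n)^{\min\{1-1/r,\,1/(2-\alpha)\}}$ plus a prior mass term. This improves a theorem of Ho, Nguyen, Dinh and Nguyen and removes its universal entropy assumption, without which empirical risk minimization can be inconsistent. One formula gives the rate for every growth of the entropy, and lower bounds match it up to constants. For regression with a Gaussian likelihood and Student errors with $r>2$ degrees of freedom, the worst-case squared error over classes of polynomial entropy is of order $(\log n)^{1-r}$.
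\end{abstract}

\noindent\emph{Keywords:} generalized Bayes, posterior concentration, heavy tails, metric entropy, lower bounds

\section{Introduction}

Generalized Bayesian methods replace the negative log-likelihood by an arbitrary loss, and their frequentist behavior has received much attention. The usual analysis bounds an exponential moment of the excess loss. When the loss has polynomial tails, this moment can be infinite at every temperature.

Ho, Nguyen, Dinh and Nguyen \cite{ho} avoided exponential moments by using the analysis of empirical risk minimization (ERM) in \cite{dinh}. They assume a multi-scale Bernstein's condition with smallest order $\alpha$, a prior mass condition with exponent $\kappa$, and an envelope with $r\ge4\mathcal C$ moments. They also assume two entropy bounds of the form $\mathcal C\log(K/\epsilon)$, one in $L_2(P)$ and one uniform over all finitely supported measures. They obtain the rate $n^{-\beta}$ for
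\begin{equation}\label{eq:old}
\beta<\min\left\{\frac{1-2\sqrt{\mathcal C/r}}{2-\alpha},\ \frac1{1+\kappa}\right\}
\end{equation}
and ask for sharper upper bounds and for lower bounds. (Their general theorems are printed with a maximum in \eqref{eq:old}. Their proof and their application use the minimum, and Theorem \ref{thm:lower}(iii) below rules out the maximum.)

Because their argument bounds the empirical loss of every hypothesis, it applies only where ERM succeeds. We show that the posterior needs less. Without the universal entropy bound, and for every $r>1$, its excess risk is of order at most
\begin{equation}\label{eq:new}
\left(\frac{\log n}{n}\right)^{\min\{1-1/r,\ 1/(2-\alpha)\}}+n^{-1/(1+\kappa)} .
\end{equation}
Under our assumptions this cannot be improved, not even in the logarithm, while ERM can have constant excess risk for every sample. For $\kappa<1$, the bound \eqref{eq:new} is faster than $n^{-1/2}$ as soon as $r>2$, whereas \eqref{eq:old} requires $r>16\,\mathcal C/\alpha^2$.

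The bound \eqref{eq:new} is a special case of a sharp formula that covers every totally bounded loss class. We also weaken the remaining assumptions in two alternative ways. For nonnegative losses with finitely many optimal hypotheses, only the optimal losses need a tail bound. When the class has an envelope, the optimal hypotheses may form a continuum.

\paragraph{Related work}
The theory of misspecified posteriors in \cite{kleijn} assumes that likelihood ratios are integrable. For regression with a Gaussian likelihood, this leads to exponential moment conditions on the errors; see also \cite{ramamoorthi}. The main theorems of \cite{syring} and the recent results of \cite{wang,mildner} for Gibbs posteriors also involve exponential moments. Polynomial tails have been handled by letting the inverse temperature decrease with $n$ \cite{grunwald}, or by modifying the loss \cite{syring,holland,khribch}. We do neither.

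For ERM under a uniform entropy bound of VC type, the first exponent in \eqref{eq:new} can be derived from local maximal inequalities such as those of \cite{cck}. See \cite{han} for least squares under uniform or bracketing entropy. Those tools do not apply under our assumptions.

Our proofs use several known devices: truncation, chaining \cite{dudley}, Markov's inequality applied to an integral over the prior \cite{walker,zhang}, and Jensen's inequality for the normalizing constant \cite{ghosal}. That a misspecified posterior can overfit when a better fit outweighs its prior cost was shown in \cite{langford}. Our contribution is to count how many outliers the posterior can fit at a given entropy, and to show that this count determines the rate.

\section{Mathematical framework}\label{sec:frame}

Let $D=(Z_1,\dots,Z_n)$ be an i.i.d.\ sample from $P$. We write $Pf=\E f(Z_1)$ and $P_nf=n^{-1}\sum_jf(Z_j)$. The hypothesis class $\cH$ is a measurable space with a prior probability $\mu$. The loss $\ell(z,h)$ is real valued and jointly measurable, and $\ell_h=\ell(\cdot,h)$ is integrable. Put
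\[
R(h)=P\ell_h,\qquad \gamma^*=\inf_{\cH}R,\qquad \Delta(h)=R(h)-\gamma^*,\qquad \mathcal G=\{\ell_h:h\in\cH\}.
\]
The \emph{generalized posterior} $\mu_D$ with inverse temperature $\eta\ge1$ has $\mu$-density
\[
p_D(h)\propto\exp(-\eta nP_n\ell_h).
\]
The main case is $\eta=1$, as in \cite{ho}. A fixed $\eta<1$ can be absorbed into the loss.

We call the risk \emph{convex} if $\cH$ is a bounded Borel subset of a separable $L_2$ space and $R$ is convex and continuous on its closed convex hull. In that case the \emph{generalized Bayes estimator} is $\hat h=\int h\,d\mu_D(h)$.

\begin{Assumption}[Multi-scale Bernstein's condition]\label{a:bern}
There are a set $\cH^*$ of minimizers of $R$ on $\cH$ and constants $B\ge1$, $\alpha\in(0,1]$ such that every $h\in\cH$ has a partner $h^*\in\cH^*$ with
\[
P(\ell_h-\ell_{h^*})^2\le B\,\Delta(h)^\alpha .
\]
\end{Assumption}

The version in \cite{dinh,ho} has a finite $\cH^*$ and finitely many orders $\alpha_i$. The risk is bounded there, so it implies ours with $\alpha=\min_i\alpha_i$. Note that Assumption \ref{a:bern} gives $\Delta\le B^{1/(2-\alpha)}$.

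\begin{Assumption}[Tail condition]\label{a:tail}
There are $r>1$, $W>0$ and a measurable $F\ge0$ with $P(F>u)\le(W/u)^r$ for all $u>0$, such that one of the following holds:
\begin{enumerate}
\item[(a)] $\cH^*$ is finite, and $\ell_{h^*}-\ell_h\le F$ for all $h\in\cH$, $h^*\in\cH^*$;
\item[(b)] $|\ell_{h^*}-\ell_h|\le F$ for all $h\in\cH$, $h^*\in\cH^*$.
\end{enumerate}
\end{Assumption}

An envelope of $\mathcal G$ in $L_r(P)$ gives (b). For a nonnegative loss one can take $F=\max_{\cH^*}\ell_{h^*}$ in (a). In both cases the posterior is well defined almost surely.

\begin{Assumption}[Covering numbers]\label{a:cov}
There is a nondecreasing function $d:[1,\infty)\to[1,\infty)$, called the profile, such that
\[
\log\mathcal N(e^{-t},\mathcal G,L_1(P))\le t\,d(t)\qquad\text{for all }t\ge1 .
\]
\end{Assumption}

Here $\mathcal N$ is the covering number, so $d(t)$ is a dimension at resolution $e^{-t}$. Every totally bounded class has a profile. The $L_2(P)$ covering assumption of \cite{ho} gives a constant one.

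We have no counterpart of the universal entropy assumption of \cite{ho}. That assumption is restrictive for heavy tails. As printed it is not normalized by the envelope, and applying it to point masses shows that all differences $\ell_h-\ell_{h'}$ are uniformly bounded.

The prior enters through the sets
\[
U(h^*,s)=\{h\in\cH:\Delta(h)\le s,\ P(\ell_h-\ell_{h^*})^2\le Bs^\alpha\}
\]
and the quantity
\[
\tau_n=\inf_{s>0}\left\{s+\frac1{\eta n}\sup_{h^*\in\cH^*}\log\frac1{\mu(U(h^*,s))}\right\}.
\]

\begin{Assumption}[Prior mass]\label{a:prior}
There are $C_1,C_2,\kappa>0$ with $\mu(U(h^*,s))\ge C_1\exp(-C_2s^{-\kappa})$ for all $h^*\in\cH^*$ and $s\in(0,1]$.
\end{Assumption}

This assumption serves only to give $\tau_n=O((\eta n)^{-1/(1+\kappa)})$. For $s\le1$, the set $U(h^*,s)$ contains the ball $\{h:\|\ell_h-\ell_{h^*}\|_{L_2(P)}\le s\}$. So Assumption \ref{a:prior} follows from the prior condition of \cite{ho} in the form used in their proof. If $\cH^*$ is a singleton, then $U(h^*,s)=\{\Delta\le s\}$, and balls in any metric for which $R$ is Lipschitz may be used instead.

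We can now define the rate. Let
\[
q=\min\left\{r,\frac{2-\alpha}{1-\alpha}\right\},\qquad J(M)=\int_1^M\frac{d(t)}t\,dt ,
\]
with $q=r$ when $\alpha=1$. Thus $1-1/q=\min\{1-1/r,1/(2-\alpha)\}$. Define $M_n>1/\eta$ and $\varepsilon_n$ by
\begin{equation}\label{eq:rate}
M_n^q\,J(\eta M_n)=n,\qquad \varepsilon_n=M_n^{1-q}+\tau_n .
\end{equation}
The function $\psi(M)=M^qJ(M)$ satisfies
\begin{equation}\label{eq:scale}
\psi(AM)\ge A^q\psi(M)\qquad(A,M\ge1).
\end{equation}
The profiles $Ad(t)$ and $Ad(At)$ replace $\psi(M)$ by a function that is at most $\psi(AM)$. For $\eta=1$ they therefore change $M_n$ by a factor of at most $A$.

\section{Sharp concentration rates}

The analysis has three steps.

\paragraph{Step 1:} We bound an exponential moment of the excess risk under the posterior.

\paragraph{Step 2:} We deduce the learning rate of $\hat h$, in probability and in expectation.

\paragraph{Step 3:} We construct problems on which this rate is attained.

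\subsection{Posterior concentration}

\begin{Theorem}[Posterior concentration]\label{thm:main}
Suppose Assumptions \ref{a:bern}--\ref{a:cov} hold. Let $\rho=\min\{r,2\}$ in case (a) and $\rho=r$ in case (b). There is a constant $K_0$, depending only on $r,W,\alpha,B$ and, in case (a), on $|\cH^*|$, with the following property. For all $n\ge1$, $\eta\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\int e^{\eta n\Delta(h)/2}\,d\mu_D(h)\le\exp\big(K_0\,\delta^{-1/\rho}\,\eta n\varepsilon_n\big).
\end{equation}
On this event, $\mu_D(\Delta>s)\le e^{-\eta ns/4}$ for every $s\ge4K_0\delta^{-1/\rho}\varepsilon_n$.
\end{Theorem}

The proof is in the Appendix. Here is the idea for $\eta=1$. After clipping the excess losses at height $M$, perturbations of $L_1(P)$-norm $e^{-4M}$ have exponential moments close to one. They hardly affect an integral over the prior, although they may greatly affect a supremum. We can therefore stop refining the class at this resolution.

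Passing from resolution $e^{-t}$ to $e^{-2t}$ changes a loss appreciably only on a set of exponentially small probability. The available choices of this set can capture about $d(2t)$ observations. Summing over dyadic $t$ up to order $M$, the class can fit about $J(M)$ outliers. There are up to about $nM^{-q}$ outliers of height $M$, and \eqref{eq:rate} equates these two numbers.

Three lemmas make this precise. In their statements and proofs, $K$ denotes constants with the same dependence as $K_0$.

\begin{Lemma}\label{lem:tail}
Let $F\ge0$ satisfy $P(F>u)\le(W/u)^r$ for all $u>0$, where $r>1$. For $M>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
P_n(F-M)_+\le K\big(M^{1-r}+\delta^{-1/r}n^{1/r-1}\big),
\]
where $K$ depends only on $r$ and $W$.
\end{Lemma}

For the other two lemmas, suppose Assumptions \ref{a:bern}--\ref{a:cov} hold, set $M=M_n/16$ and $G=(F-M/2)_+$, and suppose that
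\begin{equation}\label{eq:large}
M\ge\max\{e,2B\},\qquad 2q\log M\le\sqrt M .
\end{equation}

\begin{Lemma}\label{lem:num}
There is a nonrandom, nonempty $T^*\subset\cH^*$ with $\log|T^*|\le4qnM^{-q}$ such that, for each $x\ge1$, with probability at least $1-3e^{-x}$,
\[
\frac1{\eta n}\log\int e^{\eta n[\Delta(h)/2-P_n\ell_h]}\,d\mu(h)\le-\min_{h^*\in T^*}P_n\ell_{h^*}+2P_nG+KxM^{1-q}.
\]
\end{Lemma}

\begin{Lemma}\label{lem:den}
For this $T^*$ and each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\frac1{\eta n}\log\int e^{-\eta nP_n\ell_h}\,d\mu(h)\ge-\min_{h^*\in T^*}P_n\ell_{h^*}-P_nG-K\delta^{-1/\rho}\varepsilon_n .
\]
\end{Lemma}

The empirical losses of different minimizers can differ by order $n^{-1/2}$. This does not affect the rate, because the same minimum appears in both lemmas and cancels.

\subsection{Learning rates}

\begin{Theorem}[Learning rate]\label{thm:rate}
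In the setting of Theorem \ref{thm:main}, $\int\Delta\,d\mu_D\le2K_0\delta^{-1/\rho}\varepsilon_n$ with probability at least $1-\delta$, and
\[
\E\int\Delta\,d\mu_D\le\frac{2K_0\rho}{\rho-1}\,\varepsilon_n .
\]
If the risk is convex, both bounds hold for $R(\hat h)-\gamma^*$.
\end{Theorem}

\begin{proof}
The first bound follows from \eqref{eq:main} by Jensen's inequality. It bounds every quantile of $\int\Delta\,d\mu_D$, and integrating over $\delta\in(0,1)$ gives the second. For convex risk, $R(\hat h)\le\int R\,d\mu_D$.
\end{proof}

Solving \eqref{eq:rate} gives the following rates.

\begin{Corollary}\label{cor}
Suppose Assumptions \ref{a:bern}--\ref{a:prior} hold, the risk is convex, and $\eta=1$. Then $\E R(\hat h)-\gamma^*\le K(M_n^{1-q}+n^{-1/(1+\kappa)})$ with $K$ independent of $n$. As $n\to\infty$,
\[
M_n^{1-q}\asymp
\begin{cases}
(\log n/n)^{1-1/q}&\text{if $d$ is constant},\\
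n^{-(q-1)/(q+a)}&\text{if }d(t)\asymp t^a,\ a>0,\\
(\log n)^{1-q}&\text{if }d(t)\asymp e^{pt},\ p>0 .
\end{cases}
\]
\end{Corollary}

The first case is \eqref{eq:new}. Its exponent $1-1/q$ is strictly larger than $(1-2\sqrt{\mathcal C/r})/(2-\alpha)$ and does not depend on the dimension. The second case corresponds to entropy $\log^{1+a}(1/\epsilon)$, and the third to entropy polynomial in $1/\epsilon$.

For constant $d$ and general $\eta$, we have $M_n\le en$, and so
\[
M_n^{1-q}\le\left(\frac{d\log(e\eta n)}n\right)^{1-1/q}.
\]
Thus the choice $\eta=n^\kappa$ removes the prior term from \eqref{eq:new} at the cost of a constant factor. The limit $\eta=\infty$, which is ERM, behaves differently.

\begin{Proposition}\label{prop:erm}
There is a countable class with bounded loss and convex risk that satisfies Assumptions \ref{a:bern}--\ref{a:cov} with $\alpha=1$, every $r>1$ and constant $d$, and has the following property. For every sample, an empirical risk minimizer exists, and every such minimizer has excess risk at least $1/4$.
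\end{Proposition}

On this class, any prior with an atom at the optimum gives the rate $n^{-\beta}$ for all $\beta<1$. Yet $p_D\ge1$ at an empirical risk minimizer. So the pointwise bound on $p_D$ stated in \cite{ho} fails without universal entropy, which is why Theorem \ref{thm:main} concerns posterior mass.

\subsection{Lower bounds}

\begin{Theorem}[Sharpness]\label{thm:lower}
Let $\eta=1$, and fix $r>1$, $\alpha\in(0,1]$, $\kappa>0$ and any profile $d$. In each case below there are a constant $c>0$ and a problem $(P,\ell,\cH,\mu)$, not depending on $n$, such that
\[
\PP\big(R(\hat h)-\gamma^*\ge c\,e_n\big)\to1 .
\]
The problem has convex risk and a unique minimizer. It satisfies Assumptions \ref{a:bern}--\ref{a:prior} with a constant multiple of $d$ as profile, even for $L_2(P)$ covering numbers.
\begin{enumerate}
\item[(i)] $e_n=M_n^{1-q}$. The prior gives mass $1/2$ to the minimizer. Assumption \ref{a:tail}(a) holds, and so does (b) if $q=r$.
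\item[(ii)] $e_n=(\log n/n)^{1-1/q}$, provided $q<r$. The loss is bounded.
\item[(iii)] $e_n=n^{-1/(1+\kappa)}$. The loss is bounded, and all assumptions of \cite{ho} hold with Bernstein order $1$, $\mathcal C=1$ and arbitrarily many moments.
\end{enumerate}
\end{Theorem}

Hence Corollary \ref{cor} gives the exact worst-case order in $n$ under Assumption \ref{a:tail}(a), for all $r,\alpha,\kappa$ and all profiles taken up to constant factors. Under Assumption \ref{a:tail}(b), it does so whenever $q=r$ or $d$ is constant. In particular, \eqref{eq:new} is sharp under either version.

\section{Robustness of Bayesian regression}

Consider the model $Y=h_0(X)+\xi$, analyzed as if $\xi$ were standard normal. This corresponds to $\ell_h=(Y-h(X))^2/2$ and $\eta=1$. Write $\|\cdot\|$ for the $L_2(P_X)$ norm.

\begin{Theorem}\label{thm:reg}
Let $r>2$, let $d$ be a profile, and let $M_n^rJ(M_n)=n$.
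\begin{enumerate}
\item[(i)] Suppose $\E[\xi\mid X]=0$, $\E[\xi^2\mid X]\le\sigma^2$ and $\PP(|\xi|>u)\le(W/u)^r$ for all $u>0$. Let $\cH\ni h_0$ consist of functions bounded by $L$, with $\log\mathcal N(e^{-t},\cH,\|\cdot\|)\le td(t)$ for $t\ge1$. Then
\[
\E\|\hat h-h_0\|^2\le K(M_n^{1-r}+\tau_n),
\]
where $K$ depends only on $r,W,\sigma,L$, and $\tau_n$ is computed with $U(h_0,s)=\{\|h-h_0\|^2\le2s\}$.
\item[(ii)] Let $X$ be uniform on $[0,1)$, let $h_0=0$, and let $\xi$ be an independent Student variable with $r$ degrees of freedom. There are a class as in (i), with $L=2$ and a constant multiple of $d$ as profile, a prior with $\mu(\{h_0\})\ge1/2$, and $c>0$ such that
\[
\limsup_{n\to\infty}\PP\big(\|\hat h-h_0\|^2\ge cM_n^{1-r}\big)=1 .
\]
\end{enumerate}
\end{Theorem}

The proof is in the Appendix. Kleijn and van der Vaart \cite{kleijn} obtain polynomial rates for classes of polynomial entropy when the errors have exponential moments. They remark that the Gaussian likelihood appears to need light tails. Theorem \ref{thm:reg} quantifies this remark. With Student errors the posterior remains consistent, but its squared error on such a class can be of order $(\log n)^{1-r}$, even if half of the prior mass is on the truth.

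\section{Discussions and Conclusions}

Under Bernstein's condition and polynomial tails, covering numbers for $P$ alone control the generalized posterior. Apart from the prior term, the worst-case rate is $M_n^{1-q}$, where
\[
M_n^q\int_1^{M_n}\frac{d(t)}t\,dt=n .
\]
Averaging over the prior is essential, since ERM has no guarantee under the same assumptions.

Our lower bounds concern the generalized posterior on worst-case classes. They do not exclude faster rates on smooth parametric classes or for other estimators. They also treat the profile up to a constant factor, so they make no claim for a prescribed small dimension. Under Assumption \ref{a:tail}(b) with $q<r$ and unbounded $d$, we do not claim that the upper bound is sharp. Dependent observations are not treated here.

\appendix
\section{Detailed proofs}

\subsection{Upper bounds}

We use three elementary facts. First, if $|w|\le2M$, then $e^{-s}\le1-s+s^2$ for $|s|\le1$ and Chernoff's bound with parameter $1/(2M)$ give
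\begin{equation}\label{eq:E1}
\PP\left(P_nw<Pw-\frac{Pw^2}{2M}-\frac{2My}n\right)\le e^{-y}.
\end{equation}
Second, if $0\le u\le2M$ and $\lambda>0$, then $e^{\lambda u}\le1+\lambda ue^{2\lambda M}$, so
\begin{equation}\label{eq:E2}
\E e^{\lambda nP_nu}\le\exp\big(\lambda ne^{2\lambda M}Pu\big).
\end{equation}
Third, for $M\ge2B$ and $s\ge0$,
\begin{equation}\label{eq:E3}
Bs^\alpha/M\le s/2+(2B/M)^{q-1}.
\end{equation}
This is clear if $\alpha=1$ or $s^{1-\alpha}\ge2B/M$. Otherwise the left side is at most $(2B/M)^{1/(1-\alpha)}$, and $1/(1-\alpha)\ge q-1$.

We write $[y]_M$ for the projection of $y$ onto $[-M,M]$.

\begin{proof}[Proof of Lemma \ref{lem:tail}]
Let $F_{(j)}$ be the $j$th largest of $F(Z_1),\dots,F(Z_n)$, and let $u_j=W(2en/j)^{1/r}\delta^{-1/(rj)}$. Then
\[
\PP(F_{(j)}>u_j)\le\binom nj(W/u_j)^{rj}\le2^{-j}\delta .
\]
So with probability at least $1-\delta$, $F_{(j)}\le u_j$ for all $j$.

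For $j\ge\log(1/\delta)$ we have $u_j\le(An/j)^{1/r}$ with $A=2e^2W^r$. These indices contribute to $\sum_j(u_j-M)_+$ at most
\[
\int_0^\infty\big((An/y)^{1/r}-M\big)_+dy=\frac{AnM^{1-r}}{r-1}.
\]
The remaining indices contribute at most
\[
W(2en)^{1/r}\big(\delta^{-1/r}+\delta^{-1/(2r)}\log(1/\delta)\big)\le K(n/\delta)^{1/r}.
\]
Dividing by $n$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:num}]
\emph{Clipping.} Fix $h_\circ\in\cH^*$, and put $f_h=\ell_h-\ell_{h_\circ}$ and $g_h=[f_h]_M$. In both cases of Assumption \ref{a:tail}, $f_h\ge-F$ on $\cH$ and $|f_{h^*}|\le F$ on $\cH^*$. Hence
\begin{equation}\label{eq:clip}
f_h\ge g_h-G,\qquad|f_{h^*}-g_{h^*}|\le G,\qquad PG\le KM^{1-r}\le KM^{1-q}.
\end{equation}
Since $(y-M/2)_+\le y^2/(2M)$, we also have
\begin{equation}\label{eq:bias}
f_h-g_h\le(f_h-M)_+\le(f_h-f_{h^*}-M/2)_++G\le\frac{(\ell_h-\ell_{h^*})^2}{2M}+G .
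\end{equation}

\emph{Nets.} Let $t_0=2q\log M\in[1,\sqrt M]$ and $t_k=2^kt_0$. Let $N\ge1$ be the first index with $t_N\ge4\eta M$. Then $2t_N\le16\eta M=\eta M_n$. Since $d$ is nondecreasing,
\[
J(\eta M_n)\ge\log2\sum_{k=0}^Nd(t_k),\qquad J(\eta M_n)\ge d(t_0)\log\frac M{t_0}\ge\frac{t_0d(t_0)}{4q}.
\]
Also $1\le J(\eta M_n)=nM_n^{-q}\le nM^{-q}$. Therefore
\begin{equation}\label{eq:count}
\sum_{k=0}^Nd(t_k)\le2nM^{-q},\qquad t_0d(t_0)\le4qnM^{-q},\qquad\frac1n\le M_n^{-q}\le M^{-q}.
\end{equation}

By Assumption \ref{a:cov}, there are sets $T_k\subset\cH$ with $\log|T_k|\le t_kd(t_k)$ and maps $\pi_k:\cH\to T_k$ with $P|\ell_h-\ell_{\pi_kh}|\le2e^{-t_k}$. Taking the first admissible element of $T_k$ makes $\pi_k$ measurable. Clipping is a contraction, so $P|g_h-g_{\pi_kh}|\le2e^{-t_k}$ as well. Let $T^*$ consist of one partner for each element of $T_0$. By \eqref{eq:count}, it has the stated size.

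\emph{The coarsest net.} Let $h\in T_0$ have partner $h^*$, and put $w=g_h-g_{h^*}$. Then $|w|\le2M$ and $Pw^2\le B\Delta(h)^\alpha$. By \eqref{eq:clip} and \eqref{eq:bias},
\[
Pw\ge\Delta(h)-\frac{B\Delta(h)^\alpha}{2M}-2PG .
\]
Apply \eqref{eq:E1} with $y=t_0d(t_0)+x$, and use \eqref{eq:E3} and \eqref{eq:count}. With probability at least $1-e^{-x}$, every $h\in T_0$ then satisfies $P_nw\ge\Delta(h)/2-KxM^{1-q}$.

For every $h\in\cH$ we have $\Delta(\pi_0h)\ge\Delta(h)-2M^{-2q}$. Together with \eqref{eq:clip}, this shows that on the same event
\begin{equation}\label{eq:base}
P_ng_{\pi_0h}\ge\min_{h^*\in T^*}P_nf_{h^*}-P_nG+\frac{\Delta(h)}2-KxM^{1-q}\qquad\text{for all }h\in\cH .
\end{equation}

\emph{Intermediate nets.} For $1\le k\le N$, let $u_{k,h}=|g_{\pi_kh}-g_{\pi_{k-1}h}|$. As $h$ varies there are at most $e^{2t_kd(t_k)}$ such functions. Each satisfies $0\le u_{k,h}\le2M$ and $Pu_{k,h}\le4e^{-t_k/2}$.

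Use \eqref{eq:E2} with $\lambda=t_k/(8M)$, Markov's inequality and a union bound. With probability at least $1-e^{-x-k}$,
\[
P_nu_{k,h}\le4e^{-t_k/4}+\frac{8M}{nt_k}\big(2t_kd(t_k)+x+k\big)\qquad\text{for all }h\in\cH .
\]
Here $e^{-t_k/4}=M^{-q2^{k-1}}$ and $t_k\ge2^k$. Summing over $k$ and using \eqref{eq:count}, we find that with probability at least $1-e^{-x}$, for all $h\in\cH$,
\begin{equation}\label{eq:links}
\sum_{k=1}^NP_nu_{k,h}\le8M^{-q}+32M^{1-q}+\frac{8M(x+2)}n\le KxM^{1-q}.
\end{equation}

\emph{The remainder.} Let $v_h=|g_h-g_{\pi_Nh}|$, so that $Pv_h\le2e^{-4\eta M}$. For each fixed $h$, \eqref{eq:E2} with $\lambda=\eta$ gives
\[
\E e^{\eta nP_nv_h}\le\exp(2\eta ne^{-2\eta M})\le\exp(2\eta nM^{-2q}).
\]
By Tonelli's theorem and Markov's inequality, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:rem}
\frac1{\eta n}\log\int e^{\eta nP_nv_h}\,d\mu(h)\le2M^{-2q}+\frac x{\eta n}\le KxM^{1-q}.
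\end{equation}

\emph{Conclusion.} Pointwise, $f_h\ge g_{\pi_0h}-\sum_ku_{k,h}-v_h-G$. So \eqref{eq:base} and \eqref{eq:links} give, for all $h\in\cH$,
\[
\frac{\Delta(h)}2-P_n\ell_h\le-\min_{h^*\in T^*}P_n\ell_{h^*}+2P_nG+KxM^{1-q}+P_nv_h .
\]
Multiply by $\eta n$, exponentiate, integrate over $\mu$, and apply \eqref{eq:rem}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:den}]
We may assume $\tau_n<\infty$. Since $\varepsilon_n>\tau_n$, there is $s\in(0,\varepsilon_n]$ with $\mu(U(h^*,s))\ge e^{-\eta n\varepsilon_n}$ for all $h^*\in\cH^*$.

For $h^*\in T^*$, let $\bar f$ be the average of $\ell_h-\ell_{h^*}$ under $\mu$ conditioned on $U(h^*,s)$. Then $P\bar f\le s$ and $P\bar f^2\le Bs^\alpha$. By Jensen's inequality,
\[
\frac1{\eta n}\log\int e^{-\eta nP_n\ell_h}\,d\mu(h)\ge-\varepsilon_n-P_n\ell_{h^*}-P_n\bar f .
\]
It remains to bound $P_n\bar f$ for all $h^*\in T^*$ simultaneously.

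In case (a), the inequality $q\ge(q-1)(2-\alpha)$ and \eqref{eq:count} give $1/n\le M_n^{-q}\le\varepsilon_n^{2-\alpha}$. By Chebyshev's inequality and a union bound, with probability at least $1-\delta$,
\[
P_n\bar f\le s+\sqrt{\frac{|\cH^*|Bs^\alpha}{n\delta}}\le K\delta^{-1/2}\varepsilon_n .
\]

In case (b), $|\bar f|\le F$, so $|\bar f-[\bar f]_M|\le G$. Apply \eqref{eq:E1} to $w=-[\bar f]_M$ with $y=\log(|T^*|/\delta)$. With probability at least $1-\delta$,
\[
P_n\bar f\le P_nG+s+PG+\frac{Bs^\alpha}{2M}+\frac{2My}n\le P_nG+K\varepsilon_n\log(e/\delta).
\]
The last step uses \eqref{eq:E3}, \eqref{eq:clip} and \eqref{eq:count}. Both bounds imply the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If \eqref{eq:large} fails, then $M_n$ is bounded by a constant depending only on $q$ and $B$. So $\varepsilon_n$ is bounded below, and \eqref{eq:main} follows from $\Delta\le B^{1/(2-\alpha)}$.

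Otherwise, apply Lemma \ref{lem:num} with $x=\log(9/\delta)$, and Lemma \ref{lem:den} with $\delta/3$. Subtracting the two bounds gives
\[
\frac1{\eta n}\log\int e^{\eta n\Delta/2}\,d\mu_D\le3P_nG+K\delta^{-1/\rho}\varepsilon_n
\]
with probability at least $1-2\delta/3$. By \eqref{eq:count}, $n^{1/r-1}\le n^{1/q-1}\le M_n^{1-q}$. So Lemma \ref{lem:tail}, at level $M/2$, gives $P_nG\le K\delta^{-1/r}\varepsilon_n$ with probability at least $1-\delta/3$. Since $\rho\le r$, this proves \eqref{eq:main}. The last assertion is Markov's inequality under $\mu_D$.
\end{proof}

\subsection{Lower bounds}

From now on $\eta=1$, and $K$ and $c$ denote positive constants that do not depend on $n$, $k$ or $t$. We write $|S|$ for the Lebesgue measure of $S\subset[0,1)$. For $l\ge1$ and $k\ge2$, put
\[
d_l=\lceil d(2^l)\rceil,\quad Q_l=\lceil e^{5\cdot2^l}\rceil,\quad m_k=\sum_{k/2\le l\le k}d_l,\quad H_k=2^{k+4},\quad\omega_k=\frac1{Q_{\lceil k/2\rceil}} .
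\]
Then $Q_l+1\le e^{6\cdot2^l}$, so $Q_l\le e^{H_k/2}$ for $l\le k$. Also $H_k\omega_k\le1$, and $H_k^p\omega_k\to0$ for every $p$. Since $d_l$ is nondecreasing,
\begin{equation}\label{eq:mk}
m_k\ge\frac12\sum_{l=1}^kd_l\ge\frac12J(2^k)\to\infty .
\end{equation}

Divide $[0,1)$ into $m_k$ equal intervals, called \emph{blocks}. For each $l\in[k/2,k]$, give $d_l$ of the blocks type $l$, and divide each of them into $Q_l$ equal intervals, called \emph{cells}. Let $\mathcal S_k$ be the family of sets made of one cell from each block. Every $S\in\mathcal S_k$ has $|S|\le\omega_k$. Under the uniform distribution on $\mathcal S_k$, the cells in different blocks are independent.

\begin{Lemma}\label{lem:blocks}
\begin{enumerate}
\item[(a)] For $t\ge1$, the family $\mathcal S_k$ splits into at most $e^{24td(t)}$ groups such that $H_k|S\triangle S'|\le e^{-2t}$ within each group.
\item[(b)] Take $n$ independent uniform points, and mark each with probability $p$, independently of everything else. If $\nu=np\le m_k$, then at least $\nu/2$ blocks contain a marked point, with probability at least $1-K/\nu$.
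\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Group the sets by their cells in the blocks whose type satisfies $2^l\le t$. The logarithm of the number of groups is at most $\sum_{2^l\le t}6\cdot2^ld_l\le24td(t)$. Every other block has $Q_l\ge\exp(2t+3\cdot2^{k/2})$. So within a group,
\[
|S\triangle S'|\le2\exp(-2t-3\cdot2^{k/2})\le e^{-2t}/H_k .
\]

(b) The number of such blocks has mean at least $m_k(1-e^{-\nu/m_k})\ge(1-1/e)\nu$. The indicators of the blocks are negatively correlated, because $(1-2p/m_k)^n\le(1-p/m_k)^{2n}$. So the variance is at most $\nu$, and Chebyshev's inequality applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In all three parts, $\cH\subset L_2(P)$ and $\ell(z,h)=h(z)$. The risk is linear, and its unique minimizer on $\cH$ will be $0$. Thus $R(\hat h)-\gamma^*=\int R\,d\mu_D$.

In (i) and (ii), the nonzero hypotheses are arranged in finite levels $k\ge2$. The prior gives mass $1/2$ to $0$ and spreads mass $2^{-k}$ uniformly on level $k$. So Assumption \ref{a:prior} holds. Put
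\[
a_k=H_k^{1-q},\qquad w_k=\int_{\text{level }k}e^{-nP_nh}\,d\mu(h).
\]
If $q<r$, then $q=(2-\alpha)/(1-\alpha)>2$ and $H_k^{2-q}=a_k^\alpha$.

\medskip
\emph{(i) The construction.} Let $Z=(X,V)$ be uniform on $[0,1)\times(0,1]$, and let $E_k=\{V\le H_k^{-q}\}$. Set $\chi=0$ if $q=r$ and $\chi=1$ otherwise. Level $k$ consists of the functions
\[
h_{k,S}=\frac{a_k}{16}+\chi\,(H_k1_{E_k}-a_k)-H_k1_{E_k}1_S(X),\qquad S\in\mathcal S_k .
\]
We have $R(h_{k,S})=a_k(1/16-|S|)\ge a_k/32$.

If $\chi=0$, then $Ph_{k,S}^2\le2a_k^2+2H_k^{2-q}\omega_k\le4a_k^\alpha$. Moreover $|h_{k,S}|\le V^{-1/r}$, so Assumption \ref{a:tail}(b) holds, and hence (a). If $\chi=1$, then $Ph_{k,S}^2\le2a_k^2+2H_k^{2-q}\le4a_k^\alpha$. Moreover $h_{k,S}\ge-1$, so Assumption \ref{a:tail}(a) holds. In both cases Assumption \ref{a:bern} holds with $B=128$.

All but the first $Kt$ levels lie within $L_2(P)$-distance $e^{-t}$ of $0$. Within a level, $P(h_{k,S}-h_{k,S'})^2\le H_k|S\triangle S'|$. By Lemma \ref{lem:blocks}(a), the $L_2(P)$ covering number at radius $e^{-t}$ is at most $1+Kte^{24td(t)}$. So a constant multiple of $d$ is a profile.

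\emph{A level with large weight.} For large $n$, let $k$ be the least index with $nH_k^{-q}\le m_k$. Put $\nu=nH_k^{-q}$ and $\Gamma=H_k\nu=na_k$. Then $k\to\infty$ and $\nu>2^{-q}m_{k-1}\to\infty$. By \eqref{eq:mk},
\[
n>H_{k-1}^qm_{k-1}\ge\psi(2^{k-1}),
\]
so $H_k\le32M_n$.

Mark the observations that lie in $E_k$. The average over $S$ of $\exp\{H_k\sum_j1_{E_k}(Z_j)1_S(X_j)\}$ is a product over blocks. Every factor is at least $1$. A block with a marked point has factor at least $e^{H_k}/Q_l\ge e^{H_k/2}$. Also, $nP_n(H_k1_{E_k}-a_k)$ is centered with standard deviation at most $H_k\sqrt\nu=o(\Gamma)$. By Lemma \ref{lem:blocks}(b), with probability tending to one,
\[
\log w_k\ge\frac\Gamma4-\frac\Gamma{16}-\big|nP_n(H_k1_{E_k}-a_k)\big|-k\ge\frac\Gamma8 .
\]

\emph{Higher levels.} Fix an integer $b\ge1$. Every $h$ in a level $k'\ge k+b$ satisfies
\[
-h\le a_{k'}+H_{k'}1_{E_{k'}}\le a_{k+b}+2\big(V^{-1/q}-H_{k+b}/2\big)_+ .
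\]
Apply Lemma \ref{lem:tail} to $V^{-1/q}$, with exponent $q$ and $\delta=1/\log\nu$. With probability tending to one, all such $h$ satisfy
\[
-nP_nh\le K2^{-b(q-1)}\Gamma+KH_k(\nu\log\nu)^{1/q},
\]
where $K$ does not depend on $b$. For a sufficiently large fixed $b$, the right side is eventually at most $\Gamma/16$.

Thus $0$ and the levels $k'\ge k+b$ together have posterior mass at most $e^{-\Gamma/16}$, with probability tending to one. Every other hypothesis has risk at least $a_{k+b}/32\ge cM_n^{1-q}$. This proves (i).

\medskip
\emph{(ii)} Let $Z=(\zeta_{k,i})$ be a countable family of independent uniform signs. Level $k$ consists of
\[
h_{k,i}=a_k/4+H_k^{1-q/2}\zeta_{k,i},\qquad1\le i\le H_k .
\]
These functions are bounded by $2$, have risk $a_k/4$, and satisfy $Ph_{k,i}^2\le2a_k^\alpha$. At most $e^{Kt}$ of them have norm greater than $e^{-t}$. So the assumptions hold with a constant profile.

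Let $k$ be the least index with $nH_k^{-q}\le\log H_k$. Then $H_k^q\asymp n/\log n$. For $k'\ge k$, put $\Gamma_{k'}=H_{k'}^{1-q/2}\sqrt{n\log H_{k'}}$. For large $n$ we have $n\ge H_k^q\ge H_k^2$ and $\Gamma_k\ge na_k\ge H_k$.

Let $\Phi$ be the standard normal distribution function. By the Berry--Esseen theorem, for large $n$,
\[
\PP\big(nP_n\zeta_{k,i}\le-\sqrt{n\log H_k}\big)\ge\Phi\big(-\sqrt{\log H_k}\big)-n^{-1/2}\ge H_k^{-2/3}.
\]
These $H_k$ events are independent, so one of them occurs with probability tending to one. In that case,
\[
\log w_k\ge\tfrac34\Gamma_k-k-\log H_k\ge\Gamma_k/2 .
\]

By Hoeffding's inequality, $-nP_nh_{k',i}\le2\Gamma_{k'}$ for all $k'\ge k$ and all $i$, except with probability at most $\sum_{k'\ge k}H_{k'}^{-1}\to0$. Also
\[
\Gamma_{k+j}/\Gamma_k\le2^{-j(q/2-1)}\sqrt{1+j}.
\]
So there is a fixed $b$ with $2\Gamma_{k'}\le\Gamma_k/4$ for all $k'\ge k+b$. As in (i), the posterior mass of the levels below $k+b$ tends to one in probability. Their risk is at least $a_{k+b}/4\ge c(\log n/n)^{1-1/q}$.

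\medskip
\emph{(iii)} Let $\cH$ be the constant functions with values in $[0,1]$, and let $\mu([0,u])=\exp(1-u^{-\kappa})$. We have $h^2\le h$, and the covering number at radius $\epsilon\le1$ is at most $1/\epsilon$ for every measure. So all the stated assumptions hold.

Let $s=n^{-1/(1+\kappa)}$, so that $ns=s^{-\kappa}$, and let $c=3^{-1/\kappa}$. Then
\[
\mu_D([0,cs])\le\frac{\mu([0,cs])}{e^{-ns}\mu([0,s])}=\exp(-s^{-\kappa})\le1/e .
\]
Hence $R(\hat h)\ge(1-1/e)cs$ for every $n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:erm}]
Let $Z$ be uniform on $[0,1)$ and $\ell(z,h)=h(z)$. Let $\cH$ consist of $0$ and the functions $1/2-1_S$. Here $S=A_1\cup\dots\cup A_k$ for some $k\ge0$, and $A_l$ is one of the intervals $[(i-1)/Q_l,i/Q_l)$, $1\le i\le Q_l$. Since $|S|\le1/4$, every nonzero $h$ has $Ph^2=1/4\le\Delta(h)$.

Deleting the intervals with $2^l>t$ changes $S$ on a set of measure at most $2e^{-5t}$. At most $\prod_{2^l\le t}(1+Q_l)\le e^{12t}$ sets remain. So Assumption \ref{a:cov} holds with $d=13$.

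For any sample, choose $A_j\ni Z_j$ for $j\le n$. This gives empirical risk $-1/2$, the least possible value. So every empirical risk minimizer is nonzero.
\end{proof}

\subsection{Regression}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
\emph{(i)} Let $f_h=\ell_h-\ell_{h_0}=(h-h_0)^2/2-\xi(h-h_0)$. Then $\Delta(h)=\|h-h_0\|^2/2$ and
\[
Pf_h^2\le(L^2+\sigma^2)\|h-h_0\|^2 .
\]
So Assumption \ref{a:bern} holds with $\alpha=1$, and $q=r$. Next,
\[
|\ell_h-\ell_{h'}|\le(|\xi|+2L)|h-h'| .
\]
This gives Assumption \ref{a:tail}(b) with $F=2L(|\xi|+2L)$. It also gives $P|\ell_h-\ell_{h'}|\le(\sigma+2L)\|h-h'\|$. Hence $Ad(At)$ is a profile for $\mathcal G$, where $A=1+\max\{0,\log(\sigma+2L)\}$. The claim follows from Theorem \ref{thm:rate} and the remark after \eqref{eq:scale}.

\medskip
\emph{(ii) The construction.} Put
\[
p_k=\PP(\xi\ge H_k+2)\asymp H_k^{-r},\qquad b_k=\sqrt{H_kp_k/6},\qquad n_k=\lfloor m_k/p_k\rfloor .
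\]
Choose an infinite set $\mathcal K\subset\{2,3,\dots\}$ along which $b_k$ is decreasing and at most $1$, and so sparse that
\[
\sum_{k'\in\mathcal K,\ k'>k}2^{-k'}\le e^{-n_k^2}\qquad(k\in\mathcal K).
\]
For $k\in\mathcal K$, level $k$ consists of the functions $b_k+1_S$ with $S\in\mathcal S_k$. It carries prior mass $2^{-k}$, spread uniformly. The remaining mass is on $h_0=0$.

The norms on level $k$ are at most $b_k+\sqrt{\omega_k}$, which decays geometrically. So Lemma \ref{lem:blocks}(a) gives the covering bound, as in the proof of Theorem \ref{thm:lower}(i).

\emph{The weight of level $k$.} Let $n=n_k$, with $k\to\infty$ in $\mathcal K$. Put $\nu=np_k\in[m_k-1,m_k]$ and $\Gamma=H_k\nu$, so that $nb_k^2=\Gamma/6$. For $h=b_k+1_S$,
\[
-nP_nf_h=b_k\sum_j\xi_j-\frac\Gamma{12}+\sum_{j:X_j\in S}\Big(\xi_j-b_k-\frac12\Big).
\]
The first term is $O_P(\sqrt\Gamma)$, since $r>2$.

Mark the observations with $\xi_j\ge H_k+2$. Call a block \emph{good} if it contains a marked point that is alone in its cell. The expected number of marked points that share a cell with another observation is at most
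\[
\nu n\omega_k/m_k\le\nu\omega_k/p_k=o(\nu).
\]
By Lemma \ref{lem:blocks}(b), there are therefore at least $\nu/3$ good blocks, with probability tending to one.

The average over $S$ of the exponential of the last sum is a product over blocks. A good block has factor at least $e^{H_k}/Q_l\ge e^{H_k/2}$. By Jensen's inequality, the product of the other factors is at least $\exp\{-\omega_k\sum_j(|\xi_j|+2)\}$. This is $e^{-o_P(\Gamma)}$, because $n\omega_k/\Gamma=\omega_k/(H_kp_k)\to0$. Hence
\[
\log\int_{\text{level }k}e^{-nP_nf_h}\,d\mu(h)\ge\frac\Gamma6-\frac\Gamma{12}-k-o_P(\Gamma),
\]
which tends to infinity in probability.

\emph{Conclusion.} The corresponding weight of $h_0$ is at most $1$. The loss is nonnegative, so the levels above $k$ have total weight at most $\exp(-n^2+\sum_j\xi_j^2/2)$, which tends to zero in probability. Thus the posterior mass of the levels up to $k$ tends to one.

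All hypotheses are nonnegative, and those in these levels are at least $b_k$ everywhere. So, with probability tending to one,
\[
\|\hat h\|^2\ge b_k^2/4\ge cH_k^{1-r}.
\]
Finally, \eqref{eq:mk} gives $n\ge c\,\psi(2^k)$ with $q=r$. By \eqref{eq:scale}, $H_k\le KM_n$, which completes the proof.
\end{proof}

\end{document}
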